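\documentclass[reqno,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Var{{\rm Var}}
\def\QED{\hfill$\square$\vskip 3mm}

\begin{document}

\title{Sharp logarithmic bounds for the height of a busy period of on-off sources with unequal speeds
\footnotetext{AMS classification (2020): 60F05, 60G70, 60J27, 60K25}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{13.5cm}
{\bf Abstract}: We study the height $H$ of a busy period for $N$ independent two-state Markov sources with a common load $\rho<1$ and arbitrary speeds. For equal speeds, Wang, Wu and Zhu showed that $H=\alpha N+O(\log N)$ with high probability, where $\alpha=\alpha(\rho)$, and that the Central Limit Theorem fails. Let $K$ be the number of sources that take part in the busy period. First, we prove that $\alpha K-H$ lies between $\frac12\log_\lambda K$ and $(\frac52+\varepsilon)\log_\lambda K$ for an explicit $\lambda=\lambda(\rho)$, up to errors with exponential tails, uniformly in $N$ and in the speeds. On the event $K=N$, the constant $\frac52+\varepsilon$ improves to $\frac32$. Second, examples show that $\frac12$, $\frac32$ and $\frac52$ are optimal. Third, among speeds for which $H/N\to\alpha$, equal speeds asymptotically minimize the variance, and a Central Limit Theorem with variance asymptotic to $\sigma_N^2$ is attainable if and only if $N\ll\sigma_N^2\ll N^2$.
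\end{minipage}\end{center}

\vskip 5mm
\section{Introduction and statement of the results}

In the Anick-Mitra-Sondhi model \cite{AMS}, each of $N$ independent sources switches on at rate $\nu$ and off at rate $\mu$, so that the number of active sources is a birth-and-death process. Here we keep the load $\rho=\nu/\mu$ common to all sources, but let each source run at its own speed.

Throughout the paper $0<\rho<1$ is fixed, and
$$p=\frac{\rho}{1+\rho},\qquad q=\frac1{1+\rho},\qquad \beta=\frac1q .$$
Source $i$ switches on at rate $p\gamma_i$ and off at rate $q\gamma_i$, independently of the others. After relabelling the sources and changing the unit of time, we may assume that the {\it speeds} satisfy
$$\gamma_1\ge\gamma_2\ge\cdots\ge\gamma_N>0,\qquad \gamma_1+\cdots+\gamma_N=1 .$$
Let $X_t$ be the number of sources that are on at time $t$. Its stationary law is binomial with parameters $N$ and $p$ for every choice of speeds. Equal speeds give the birth-and-death process above, while in general $X_t$ is not a Markov chain.

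Start with all sources off, and let $B$ be the time at which the first busy period ends, that is, the first return of $X_t$ to $0$. The {\it height} is
$$H=\max\{X_t:t\le B\}.$$
We also let $K$ be the number of sources that are {\it used}, meaning that they are on at some time before $B$. We write $H_N$ and $K_N$ when speeds have been chosen for each $N$. Let $\alpha\in(\rho,1)$ and $\lambda>1$ be defined by
\begin{equation}\label{alpha}
\alpha^\alpha(1-\alpha)^{1-\alpha}=\rho^\alpha,\qquad \lambda=\frac{\alpha}{\rho(1-\alpha)} .
\end{equation}
For equal speeds, the mean height was found by Videla \cite{V}. The other assertions below are due to Wang, Wu and Zhu \cite{WWZ}.

\begin{thm}[\cite{V,WWZ}]\label{thA}
For equal speeds, $\E(H_N)/N\to\alpha$, $\Var(H_N)/N\to\alpha^2/\rho$, and $H_N/N\to\alpha$ in probability. Moreover, $(H_N-\E(H_N))/\varphi(N)\to0$ in probability whenever $\varphi(N)/\log N\to\infty$. In particular, the standardized height has a degenerate limit.
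\end{thm}

Those papers also treat $\rho\ge1$, where $\P(H_N\ge N-1)\to1$ and no logarithm appears. Their proofs start from the explicit law of the cycle maximum of a birth-and-death process; see \cite{Bou} for more on such maxima. Unequal speeds have been studied for infinitely many sources with $\rho=1$. Darling and Erd\H{o}s \cite{DE} determined when the empty state is recurrent, and Muratov and Zuyev \cite{MZ} studied the return time and the number of active sources at a given time. We know of no earlier bounds for the height with unequal speeds.

We ask how much of Theorem~\ref{thA} is independent of the speeds. Our first result is that a logarithmic window always exists, once $N$ is replaced by $K$.

\begin{thm}\label{th1}
Let $\varepsilon>0$. There are $C,c>0$, depending only on $\rho$ and $\varepsilon$, such that for all $N$, all speeds, all $n\ge1$ and all $y\ge0$,
\begin{align}
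\P\left(H>\alpha K-\tfrac12\log_\lambda K+y\right)&\le Ce^{-cy},\label{up}\\
\P\left(H<\alpha K-(\tfrac52+\varepsilon)\log_\lambda K-y\right)&\le Ce^{-cy},\label{low5}\\
\P\left(K=n,\ H<\alpha n-\tfrac32\log_\lambda n-y\right)&\le Ce^{-cy}.\label{low3}
\end{align}
\end{thm}

Our second result is that none of the constants $\frac12$, $\frac32$, $\frac52$ can be improved. Part (a) follows easily from Videla's formula, and the new content is part (b).

\begin{thm}\label{th2}
{\rm (a)} For equal speeds, $\P(K_N=N)\to1$ and the sequence $H_N-\alpha N+\frac12\log_\lambda N$ is tight.

{\rm (b)} For every $\theta\in[0,1]$ there are speeds for which $\P(K_N=N)\to\theta$ and, in probability, $K_N/N\to1$ and
\begin{equation}\label{sharp}
\frac{\alpha K_N-H_N}{\log_\lambda N}-\frac32\,{\bf 1}_{\{K_N=N\}}-\frac52\,{\bf 1}_{\{K_N<N\}}\longrightarrow0 .
\end{equation}
\end{thm}

Thirdly, we show that the variance in Theorem~\ref{thA} is the smallest one compatible with its Law of Large Numbers, and we find the variances for which a Central Limit Theorem is possible.

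\begin{thm}\label{th3}
{\rm (a)} Suppose that the speeds are such that $H_N/N\to\alpha$ in probability. Then $\Var(H_N)=o(N^2)$ and
$$\liminf_{N\to\infty}\frac{\Var(H_N)}{N}\ge\frac{\alpha^2}{\rho}.$$
If, in addition, $(H_N-\E(H_N))/\sqrt{\Var(H_N)}$ converges weakly to a law of variance $1$, then $\Var(H_N)/N\to\infty$.

{\rm (b)} Let $\sigma_N/\sqrt N\to\infty$ and $\sigma_N/N\to0$, and let $F$ be any law with mean $0$ and variance $1$. There are speeds for which $H_N/N\to\alpha$ in probability, $\Var(H_N)/\sigma_N^2\to1$, and $(H_N-\E(H_N))/\sqrt{\Var(H_N)}$ converges weakly to $F$.
\end{thm}

\begin{rema}\rm
If $\P(K_N=N)\to1$, then $\alpha N-H_N$ lies between $\frac12\log_\lambda N$ and $\frac32\log_\lambda N$ up to tight errors, and both coefficients occur. Thus, although the height is tight after centering for equal speeds, no centering that ignores the speeds is accurate to $o(\log N)$ in this class. For $0<\theta<1$, the variable $H_N-\alpha K_N$ in (\ref{sharp}) has fluctuations of exact order $\log N$. The examples in Theorems~\ref{th2}(b) and~\ref{th3}(b) use speeds whose ratios are exponentially large in $N$. We do not know whether (\ref{low5}) holds with $\varepsilon=0$.
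\end{rema}

\begin{rema}\rm
The constants $\frac12$ and $\frac32$ are the familiar corrections for maxima of independent sums and of branching processes \cite{Br,AR}. Kistler and Schmidt \cite{KS} interpolate between them on trees. Our use of rotations and barriers in Lemmas~\ref{hit} and~\ref{first} is adapted from this theory, in particular from \cite{AR}. The constant $\frac52$ comes from the random time horizon. Informally, if $K$ is spread over nearly $N$ values, then the busy period ends at a time near $\beta^K/N$ rather than $\beta^K$, which costs one more $\log_\lambda N$.
\end{rema}

\vskip 5mm
\section{Proofs}

We begin with notation. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\rho$ and on the exponent $b$ below. Put
$$u(n)=\alpha n-\tfrac12\log_\lambda n,\qquad v_b(n)=\alpha n-(\tfrac32+b)\log_\lambda n,\qquad \Gamma_j=\sum_{i>j}\gamma_i,$$
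with $v_b(0)=0$. For $x\in\{0,1\}^n$ write $|x|=\sum_i x_i$. Let $Q_a$ be the product Bernoulli$(a)$ law, and let $\pi=Q_p$. Then
\begin{equation}\label{tilt}
\frac{Q_a(x)}{\pi(x)}=e^{n\kappa(a)}\lambda_a^{|x|-an},
\end{equation}
where $\kappa(a)=a\log\frac ap+(1-a)\log\frac{1-a}q$ and $\lambda_a=\frac a{\rho(1-a)}$. By (\ref{alpha}), we have $\kappa(\alpha)=\log\beta$, $\kappa'(\alpha)=\log\lambda$ and $\lambda_\alpha=\lambda$.

We construct the process by giving source $i$ a Poisson clock of rate $\gamma_i$. At each ring, its state is replaced by an independent Bernoulli$(p)$ variable. Let $H_t=\max_{s\le t}X_s$. Let $K_t$ be the number of sources that have been on by time $t$, and $D_t$ the number whose clock has rung by time $t$. Define
$$g(t)=\P(X_t=0)=\prod_{i=1}^N(q+pe^{-\gamma_it})=\E\,q^{D_t},\qquad G(t)=\int_0^tg(s)\,ds .$$
Since $g$ decreases, $tg(t)\le G(t)$. From any state, the probability of being empty a time $s$ later is at most $g(s)$. Hence, for an event $\mathcal E$ determined by time $t/2$,
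\begin{equation}\label{half}
\P(\mathcal E,\ X_t=0)\le\P(\mathcal E)\,g(t/2).
\end{equation}

The following formula is needed only for Theorem~\ref{th2}(a).

\begin{lemma}[\cite{V}; see {\cite[Lemma 2.1]{WWZ}}]\label{videla}
For equal speeds and $1\le k\le N$, we have $\P(H\ge k)=1/\sum_{i=0}^{k-1}r_i$, where $r_i=\rho^{-i}\binom{N-1}{i}^{-1}$.
\end{lemma}

Next comes a standard ballot estimate. We include the proof because we need uniformity in $a$.

\begin{lemma}\label{ballot}
Let $a\in[\alpha/2,\alpha]$ and $S_j=aj-(x_1+\cdots+x_j)$. For $z,z'\ge0$ and $n\ge0$,
$$Q_a(z+S_j\ge0\ \text{for all }j\le n,\ z+S_n=z')\le\frac{C(1+z)(1+z')}{(1+n)^{3/2}} .$$
\end{lemma}

{\it Proof.} Let $k\ge1$ and $z\le\sqrt k$, and let $\tau$ be the exit time of $z+S_j$ from $[0,\sqrt k]$. The variable $U=1+z+S_\tau$ lies in $[0,\sqrt k+2]$. Optional stopping gives $\E U=1+z$ and
$$a(1-a)\E\tau\le\E U^2\le(\sqrt k+2)(1+z).$$
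A walk that stays nonnegative for $k$ steps either exits at the top or has $\tau>k$. By Markov's inequality, this has probability at most $C(1+z)/\sqrt k$. This bound is trivial for $z>\sqrt k$, and it also holds for $-S$.

For $n\ge3$, apply it to the first $\lfloor n/3\rfloor$ steps and, in reversed time, to the last $\lfloor n/3\rfloor$ steps. Given these steps, the middle ones must have a prescribed sum, which has probability at most $C/\sqrt n$. The case $n<3$ is trivial.
\QED

Both lower bounds in Theorem~\ref{th1} rest on the next lemma. Its hypothesis involves only sums of speeds, so the sources need not have separated time scales.

\begin{lemma}\label{hit}
Let $b\ge0$ and $w>0$. Consider $n$ sources started from $\pi$. Suppose that, for $1\le\ell\le n$, any $\ell$ of them have total speed at least $w\beta^\ell\ell^{-b}$. Then the probability that fewer than $v_b(n)$ of them are on at every time in $[0,t]$ is at most $e^{-cwt}$.
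\end{lemma}

{\it Proof.} Let $k=\lceil v_b(n)\rceil\le n$. For a function $f$ on $\{0,1\}^n$, put $I_\ell=\pi((f-\pi_\ell f)^2)$, where $\pi_\ell$ averages over coordinate $\ell$. We claim that
\begin{equation}\label{poinc}
\pi(f^2)\le C\sum_{\ell=1}^n\beta^\ell\ell^{-b}I_\ell\qquad\text{if $f=0$ on $\{|x|\ge k\}$.}
\end{equation}
The right side is a positive definite form on such functions, so we may assume that $n$ is large. Then $a=k/n$ lies in $[\alpha/2,\alpha]$, and $\lambda_a\ge\lambda^{2/3}$.

First, we construct a probability measure on $\{|x|=k\}$. With $S$ as in Lemma~\ref{ballot} and $\ell_*=\min(\ell,n-\ell+1)$, let
\begin{align*}
\Omega_0&=\{S_\ell\ge0\text{ for all }\ell\le n,\ S_n=0\},\\
\Omega&=\Omega_0\cap\{S_\ell\ge2(b+2)\log_\lambda\ell_*-A\text{ for }1\le\ell\le n\}.
\end{align*}
Every $x$ with $S_n=0$ has a cyclic shift in $\Omega_0$. Therefore $Q_a(\Omega_0)\ge Q_a(S_n=0)/n\ge cn^{-3/2}$. Two applications of Lemma~\ref{ballot} give $Q_a(\Omega_0,\,S_\ell=z)\le C(1+z)^2(n\ell_*)^{-3/2}$. The possible values of $S_\ell$ are spaced by $1$, so
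$$Q_a(\Omega_0\setminus\Omega)\le Cn^{-3/2}\sum_{j:\ 2(b+2)\log_\lambda j>A}\frac{(1+\log j)^3}{j^{3/2}} .$$
We can thus fix $A=A(\rho,b)$ so that $Q_a(\Omega)\ge cn^{-3/2}$.

Second, let $\psi$ be the density of $Q_a(\,\cdot\mid\Omega)$ with respect to $\pi$, and let $\psi_\ell=\pi(\psi\mid x_1,\ldots,x_\ell)$. This function vanishes unless $S_\ell\ge\max(0,2(b+2)\log_\lambda\ell_*-A)$. In that case, (\ref{tilt}) and Lemma~\ref{ballot} give
$$\psi_\ell\le Ce^{\ell\kappa(a)}\lambda_a^{-S_\ell}(1+S_\ell)\Big(\frac n{n-\ell+1}\Big)^{3/2}.$$
Expanding $\kappa$ at $\alpha$, and then using the convexity of $\ell\mapsto n^{-\ell/n}$, we get
$$e^{\ell\kappa(a)}\le C\beta^\ell n^{-(3/2+b)\ell/n}\le C\beta^\ell\Big(\frac{n-\ell+1}n\Big)^{3/2+b}.$$
Also $(1+S_\ell)\lambda_a^{-S_\ell}\le C\lambda^{-S_\ell/2}\le C\ell_*^{-b-2}$ and $(n-\ell+1)/n\le\ell_*/\ell$. Since $\pi(\psi_\ell)=1$, it follows that
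$$\pi(\psi_\ell^2)\le\max\psi_\ell\le C\beta^\ell\ell^{-b}\ell_*^{-2}.$$

Third, let $f_\ell=\pi(f\mid x_1,\ldots,x_\ell)$. Jensen's inequality gives $\pi((f_\ell-f_{\ell-1})^2)\le I_\ell$. As $f$ vanishes on $\Omega$,
$$0=\pi(\psi f)=\pi(f)+\sum_{\ell=1}^n\pi\big(\psi_\ell(f_\ell-f_{\ell-1})\big).$$
By the Cauchy-Schwarz inequality and $\sum_\ell\ell_*^{-2}\le4$, we obtain $\pi(f)^2\le C\sum_\ell\beta^\ell\ell^{-b}I_\ell$. Adding $\Var_\pi(f)\le\sum_\ell I_\ell$ proves (\ref{poinc}).

Finally, given $f$, relabel the coordinates so that $I_1\ge\cdots\ge I_n$, and put $I_{n+1}=0$. Let $\gamma'_1,\ldots,\gamma'_n$ be the speeds in this order. Since $\sum_{j\le\ell}\beta^jj^{-b}\le C\beta^\ell\ell^{-b}$, summation by parts in (\ref{poinc}) yields
$$w\,\pi(f^2)\le C\sum_{\ell=1}^n(I_\ell-I_{\ell+1})(\gamma'_1+\cdots+\gamma'_\ell)=C\sum_{\ell=1}^n\gamma'_\ell I_\ell .$$
The last sum is the Dirichlet form of the reversible chain of the $n$ sources. Hence its semigroup, killed on $\{|x|\ge k\}$, has norm at most $e^{-cwt}$ in $L^2(\pi)$. The lemma follows.
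\QED

We now show that speeds of this kind are present whenever a busy period is likely to end. For $b\ge0$ and $M\ge e$, call $t>0$ {\it $(b,M)$-regular} if
\begin{equation}\label{reg}
sg(s)\le M\big(1+\log(t/s)\big)^b\,tg(t)\qquad\text{for all }0<s\le t .
\end{equation}
Let $n(t)=\#\{i:\gamma_it\ge1\}$. Let $Y_t$ count the sources $i\le n(t)$ that have never been on by time $t$, together with the sources $i>n(t)$ whose clock has rung by time $t$. Then
\begin{equation}\label{Y}
|K_t-n(t)|\le Y_t,\qquad 0\le D_t-K_t\le Y_t .
\end{equation}

\begin{lemma}\label{regular}
There is $C_1=C_1(\rho,b)$ such that, for every $(b,M)$-regular $t$ and $n=n(t)$,
\begin{gather}
t\Gamma_n\le C_1\log M,\qquad M^{-C_1}\le\beta^ng(t)\le M^{C_1},\label{ra}\\
\P(Y_t>C_1\log M\mid X_t=0)\le1/M,\label{rb}\\
\P\big(X_t=0,\ H_t<v_b(K_t)-C_1\log M\big)\le2g(t/2)/M.\label{rc}
\end{gather}
\end{lemma}

{\it Proof.} Put $\delta_i=e^{-p\gamma_it}-e^{-\gamma_it}$. Taking $s=pt$ in (\ref{reg}) gives
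$$CM\ge\frac{g(pt)}{g(t)}\ge\prod_i(1+p\delta_i)\ge\exp\Big(\frac p2\sum_i\delta_i\Big).$$
We have $\delta_i\ge(1-e^{-q})e^{-p\gamma_it}$ for $i\le n$, and $\delta_i\ge q\gamma_it/e$ for $i>n$. Thus
\begin{equation}\label{star}
\sum_{i\le n}e^{-p\gamma_it}+t\Gamma_n\le C\log M .
\end{equation}
For all $j$ and $s$, the product formula for $g$ gives
\begin{equation}\label{gb}
q^je^{-s\Gamma_j}\le g(s)\le q^j\prod_{i\le j}(1+\rho e^{-\gamma_is}).
\end{equation}
Together these prove (\ref{ra}).

Given $X_t=0$, the sources are independent, and each is conditioned on an event of probability at least $q$. So $Y_t$ is then a sum of independent indicators whose mean is at most $C\log M$, by (\ref{star}). Hence $\E(e^{Y_t}\mid X_t=0)\le M^C$, which proves (\ref{rb}).

For (\ref{rc}), let $1\le\ell\le n$ and $z=t\Gamma_{n-\ell}\ge1$. Take $s=1/\Gamma_{n-\ell}$ in (\ref{reg}), and use (\ref{gb}) and (\ref{ra}). This gives $z(1+\log z)^b\ge M^{-C}\beta^\ell$. Either $z\ge\beta^\ell$ or $1+\log z\le2\ell$, and in both cases
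\begin{equation}\label{tail}
t\Gamma_{n-\ell}\ge M^{-C}\beta^\ell\ell^{-b}.
\end{equation}
Let $d=\lceil C'\log M\rceil$ and $n'=\max(n-d,0)$. We show that, for $C'$ large,
\begin{equation}\label{reach}
\P(H_{t/2}<v_b(n'))\le1/M .
\end{equation}
This is trivial if $n'=0$. Otherwise, the least total speed of $\ell$ among the first $n'$ sources is $w_\ell=\gamma_{n'-\ell+1}+\cdots+\gamma_{n'}$. Since $w_\ell\ge\gamma_{n'}\ge1/t$, (\ref{star}) gives $\Gamma_{n'-\ell}\le(1+d+C\log M)w_\ell$. By (\ref{tail}) with $\ell+d$ in place of $\ell$,
$$tw_\ell\ge M^{-C}\beta^d(1+d)^{-b-1}\beta^\ell\ell^{-b}\ge AM\beta^\ell\ell^{-b},$$
where $A$ can be made as large as we wish by the choice of $C'$.

In particular, $t\gamma_{n'-\ell+1}\ge tw_\ell/\ell\ge cAM\ell$. So the first $n'$ clocks all ring before time $t/4$, except with probability at most $\sum_{\ell\ge1}e^{-cAM\ell}$. Given that they do, these sources have law $\pi$ at time $t/4$. By Lemma~\ref{hit} with $w=AM/t$, they then reach the level $v_b(n')$ during $[t/4,t/2]$, except with probability at most $e^{-cAM}$. This proves (\ref{reach}) for $A$ large.

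By (\ref{Y}), $|v_b(K_t)-v_b(n')|\le C(Y_t+d)$. After enlarging $C_1$, we get (\ref{rc}) from (\ref{rb}), (\ref{reach}) and (\ref{half}).
\QED

\begin{lemma}\label{transfer}
Let $b>1$, $L\ge2$ and $M=L^2$. Define $T$ by $G(T)=L$, and let $\mathcal T$ be the set of $(b,M)$-regular times in $(0,T]$. Then $\P(B>T-1)\le C/L$, and for every $\mathcal A\subset\mathbb Z^3$,
$$\P\big((H,K,D_B)\in\mathcal A\big)\le\frac CL+e\int_{\mathcal T}\P\big(X_t=0,\ Y_t\le C_1\log M,\ (H_t,K_t,D_t)\in\mathcal A\big)\,dt .$$
\end{lemma}

{\it Proof.} The process consists of independent cycles, each beginning with an idle period of mean $1/p$. The time spent at $0$ during $[0,s]$ is at most the total idle time up to and including the first cycle longer than $s$. Wald's identity gives $G(s)\le1/(p\,\P(B>s))$. Since $G(T-1)\ge L-1$, the first assertion follows.

With probability $1/e$, independently of the past, no clock rings during $(B,B+1]$. Hence
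$$\P\big((H,K,D_B)\in\mathcal A,\ B\le T-1\big)\le e\int_0^T\P\big(X_t=0,\ (H_t,K_t,D_t)\in\mathcal A\big)\,dt .$$
Suppose that (\ref{reg}) fails at $t$ for some $s$. As $sg(s)\le2\int_{s/2}^sg(r)\,dr$, we then have
$$g(t)\le\frac{2^{1+b}}{Mt}\int_0^t\frac{g(r)\,dr}{(1+\log(t/r))^b}.$$
Since $\int_r^\infty(1+\log(t/r))^{-b}\,dt/t=1/(b-1)$, Fubini's theorem shows that $\int_{(0,T]\setminus\mathcal T}g\le CL/M$. On $\mathcal T$, the event $Y_t>C_1\log M$ contributes at most $L/M$ to the integral, by (\ref{rb}).
\QED

All our examples belong to one family, which we call {\it block speeds}. Let $m=\lceil\log^2N\rceil$. Choose $n_0\ge m$ with $N-n_0=Rm$ for an integer $R\geq1$, and put $n_r=n_0+rm$. Block $0$ is $\{1,\ldots,n_0\}$, and block $r$ is $\{n_{r-1}+1,\ldots,n_r\}$ for $1\le r\le R$. Given $h_1,\ldots,h_R\in[N^{-3},N^3]$, the sources of block $r$ share equally the total speed
$$W_r=q^{n_{r-1}}/h_r\quad(1\le r\le R),\qquad W_0=1-(W_1+\cdots+W_R).$$
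Call a quantity {\it negligible} if it is $O(N^{-k})$ for every $k$. The ratios $W_{r+1}/W_r$ are uniformly negligible, so for large $N$ the speeds are positive and correctly ordered. Let $J$ be the largest index of a used source, so that $K\le J$.

\begin{lemma}\label{blocks}
For block speeds, $\P(J<n_0)=O(1/n_0)$ and, uniformly in $0\le r<R$,
\begin{equation}\label{lawJ}
\P(J>n_r)=\frac{1+o(1)}{1+h_1+\cdots+h_{r+1}} .
\end{equation}
Outside an event of negligible probability, all sources in the blocks that precede the block of $J$ are used.
\end{lemma}

{\it Proof.} For $j<N$, compute in two ways the mean time spent at $0$ before some source $i>j$ first switches on. Wald's identity and the independence of the sources give
$$\frac1{p\,\P(J>j)}=\int_0^\infty e^{-p\Gamma_jt}\prod_{i\le j}(q+pe^{-\gamma_it})\,dt .$$
Thus, with $x$ distributed according to $\pi$,
\begin{equation}\label{exact}
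\frac1{\P(J>j)}=\E\,\frac p{p\Gamma_j+\sum_{i\le j}\gamma_ix_i}.
\end{equation}
If $Z$ is binomial with parameters $k$ and $p$, then $\E(pk/Z;\,Z\ge1)=1+O(1/k)$. This follows from the bounds $\frac1{Z+1}\le\frac1Z\le\frac1{Z+1}+\frac3{(Z+1)(Z+2)}$ for $Z\ge1$.

For $j=n_0-1$, the denominator in (\ref{exact}) is at least $W_0(p+Z)/n_0$ with $k=n_0-1$. This gives the first assertion. For $j=n_r$, let $s$ be the first block in which $x$ has a nonzero coordinate. Up to a negligible relative error, the denominator equals the contribution of block $s$. So the case $s=0$ contributes $1+O(1/m)$ to (\ref{exact}), and each $1\le s\le r$ contributes $(1+O(1/m))q^{n_{s-1}}/W_s=(1+O(1/m))h_s$. The case $x=0$ contributes $q^{n_r}/\Gamma_{n_r}=(1+o(1))h_{r+1}$. This proves (\ref{lawJ}).

The first source of block $r\ge1$ to switch on stays on for an exponential time of rate at most $W_r$. Each source of an earlier block switches on at rate at least $pW_{r-1}/N$. The probability that one of them stays off throughout this time is at most $N^2W_r/(pW_{r-1})$. Summing over $r$ proves the last assertion.
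\QED

\begin{lemma}\label{first}
Consider block speeds with $n_0<2m$, and let $X^{(n)}_t$ be the number of sources $i\le n$ that are on at time $t$. For $N$ large, $N/2\le n\le N$, $0\le z\le3\log_\lambda N$ and $t\ge0$,
$$\P\Big(\max_{s\le t}X^{(n)}_s\ge\alpha n-z\Big)\le N^{-1}+tq^n\lambda^zm^7N^{-3/2}.$$
\end{lemma}

{\it Proof.} Starting from $\pi$ only increases the probability. Then, given the clocks, the state has law $\pi$ at time $0$ and after each ring. For $0\le j<n$ put $V_j=\sum_{j<i\le n}(x_i-\alpha)$. This quantity changes only when a clock $i>j$ rings, and
$$\Gamma_j\le2N^3q^{j-2m}\le q^j\beta^{3m}.$$
By (\ref{tilt}), $\pi(V_j>m^2)\le q^{n-j}\lambda^{-m^2}$. So the probability that some $V_j$ exceeds $m^2$ during $[0,t]$ is at most
$$\sum_{j<n}(1+t\Gamma_j)q^{n-j}\lambda^{-m^2}\le N\beta^{3m}\lambda^{-m^2}(1+tq^n),$$
and the factor $N\beta^{3m}\lambda^{-m^2}$ is negligible.

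Next, apply Lemma~\ref{ballot} to $m^2-V_j$, read in order of decreasing $j$, and sum over its final values in $[0,m^2+z]$. With (\ref{tilt}), this gives
$$\pi\big(V_j\le m^2\text{ for all }j,\ V_0\ge-z\big)\le Cq^n\lambda^zm^6N^{-3/2}.$$
The probability of visiting this set during $[0,t]$ is at most $1+t$ times its measure. Since $q^n\lambda^z$ is negligible, the lemma follows.
\QED

{\it Proof of Theorem~\ref{th1}.} It suffices to find $C_2$ such that each probability is at most $C/L$ for $y=C_2\log L$ and all $L\ge2$. We use the notation of Lemma~\ref{transfer}, and note that $\int_0^Tg(t/2)\,dt\le2L$.

First, we prove (\ref{up}). Lemma~\ref{transfer} with $b=2$ and (\ref{Y}) give
$$\P(B>T\ \text{or}\ D_B-K>C_1\log M)\le C/L .$$
On $\{0,1\}^n$, (\ref{tilt}) and the bound $Q_\alpha(|x|=j)\le C/\sqrt n$ give $\pi(|x|>u(n)+z)\le Cq^n\lambda^{-z}$. Given the clocks, $X_s$ is binomial with parameters $D_s$ and $p$. The rings have total rate $1$. So the expected number of rings $s\le T$ with $X_s>u(D_s)+2\log_\lambda L$ is at most
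$$\frac C{L^2}\,\E\sum_{\text{rings }s\le T}q^{D_{s-}}=\frac C{L^2}\,G(T)=\frac CL .$$
Thus, except with probability $C/L$,
$$H\le\max_{1\le j\le D_B}u(j)+2\log_\lambda L\le u(K)+C+\alpha C_1\log M+2\log_\lambda L .$$
This proves (\ref{up}).

Second, take $b=1+\varepsilon$ and apply Lemma~\ref{transfer} to the event $H<v_b(K)-C_1\log M$. By (\ref{rc}), the integral is at most $4L/M=4/L$. This proves (\ref{low5}).

Third, apply Lemma~\ref{transfer} with $b=2$ to the event in (\ref{low3}). By (\ref{Y}), only times $t\in\mathcal T$ with $|n(t)-n|\le C_1\log M$ contribute. For these, (\ref{ra}) gives
$$M^{-C_3}\le\beta^ng(t)\le M^{C_3}$$
with $C_3=C_3(\rho)$. Those among them with $tg(t)\le M^{-2C_3-1}$ satisfy $t\le\beta^nM^{-C_3-1}$, so they contribute at most $1/M$ to the integral. The others are $(0,M')$-regular with $M'=LM^{2C_3+1}$, because $sg(s)\le L$ for $s\le T$. By (\ref{rc}) with $b=0$, they contribute at most $4L/M'$ when $y\ge C_1(\rho,0)\log M'$. This proves (\ref{low3}).
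\QED

{\it Proof of Theorem~\ref{th2}.} (a) By (\ref{tilt}) on $\{0,1\}^{N-1}$, the numbers in Lemma~\ref{videla} are
$$r_i=\lambda^{i-\alpha(N-1)}/Q_\alpha(|x|=i).$$
So $r_i$ is of exact order $\lambda^{i-u(N)}$ for $|i-\alpha N|\le\sqrt N$. Fix $a\in(p,\alpha)$. The ratio $r_{i+1}/r_i=(i+1)/(\rho(N-1-i))$ increases with $i$, and it exceeds $\lambda_a>1$ for $i\ge aN$. In particular $r_{\lceil aN\rceil}$ is exponentially small. As $r_1=O(N^{-1})$ and $r_2=O(N^{-2})$, log-convexity gives $\sum_{1\le i\le aN}r_i=O(1/N)$. Hence, for fixed $y\ge0$,
$$\P(H_N<u(N)-y)\le\sum_{1\le i<u(N)-y}r_i\le C\lambda^{-y}+O(1/N).$$
Together with (\ref{up}) and $K_N\le N$, this proves tightness.

A union bound over the rings gives $\P(H_t\ge aN)\le t\,\pi(|x|\ge aN)$, which tends to $0$ for $t=N^2$. Therefore $\P(B>N^2)\to1$. The probability that some source stays off throughout $[0,N^2]$ is at most $Ne^{-pN}$. So $\P(K_N=N)\to1$.

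(b) We treat $0<\theta\le1$, since the case $\theta=0$ then follows by a diagonal argument. Take block speeds with $m\le n_0<2m$, put $R'=\lfloor N/m^2\rfloor$, and let
$$h_r=N^{-3}+\frac{\theta^{-1}-1}{R'}\,{\bf 1}_{\{r>R-R'\}} .$$
By (\ref{lawJ}), $\P(J>n_{R-R'-1})\to1$ and $\P(J>N-m)\to\theta$. Since $n_{R-R'-1}=N-o(N)$, Lemma~\ref{blocks} shows that $K_N/N\to1$ in probability.

If $J>N-m$, then the first busy period of the last block, considered by itself, lies inside the first busy period of the whole system. By (a), it uses all $m$ sources of that block with probability tending to $1$. With Lemma~\ref{blocks}, we conclude that
\begin{equation}\label{Kex}
\P(K_N=N)\to\theta,\qquad\P(N-m<K_N<N)\to0 .
\end{equation}

The lower bounds on $H_N$ required for (\ref{sharp}) follow from (\ref{low5}) and (\ref{low3}). For the upper bounds, fix $0<\varepsilon<1$. The empty state has stationary probability $q^N$, so $\E B=\beta^N/p$. Hence $B\le\beta^NN^{\varepsilon/2}$ with probability tending to $1$, and Lemma~\ref{first} with $n=N$ gives
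$$\P\big(H_N\ge\alpha N-(\tfrac32-\varepsilon)\log_\lambda N\big)\to0 .$$
This settles the case $K_N=N$. By (\ref{Kex}), it remains to prove that
\begin{equation}\label{last}
\P\big(3N/4\le K_N\le N-m,\ H_N\ge\alpha K_N-(\tfrac52-\varepsilon)\log_\lambda N\big)\to0 .
\end{equation}

Apply Lemma~\ref{transfer} to this event, with $b=2$ and $L$ fixed. In the rest of this proof, constants in $O(\cdot)$ may depend on $L$ and $\theta$. Let $t\in\mathcal T$ be a time at which the integrand is positive, and let $n=n(t)$. By (\ref{Y}), $N/2\le n<N$ for large $N$. Speeds are constant on blocks, so $n=n_r$ for some $r<R$. By (\ref{ra}),
$$tq^n=tW_{r+1}h_{r+1}\le t\Gamma_nh_{r+1}=O(m^2/N).$$
Since $H_t\le\max_{s\le t}X^{(n)}_s+Y_t$, the event in the integrand implies that $X_t=0$ and
$$\max_{s\le t}X^{(n)}_s\ge\alpha n-z,\qquad z=(\tfrac52-\varepsilon)\log_\lambda N+2C_1\log M .$$
By reversibility, the law of the path on $[0,t]$ given $X_t=0$ is invariant under time reversal. At the cost of a factor $2$, we may therefore take the maximum over $[0,t/2]$. By (\ref{half}) and Lemma~\ref{first}, the integrand is $g(t/2)\,O(m^9N^{-\varepsilon})$, uniformly in $t$. So the integral tends to $0$, and the upper limit of the probability in (\ref{last}) is at most $C/L$. Letting $L\to\infty$ completes the proof.
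\QED

{\it Proof of Theorem~\ref{th3}.} (a) As $H_N\le N$, bounded convergence gives $\E(H_N)/N\to\alpha$ and $\Var(H_N)=o(N^2)$. Condition on the source that starts the busy period, and apply the Cauchy-Schwarz inequality:
$$\P(H_N=1)=\sum_{i=1}^N\frac{\gamma_i^2}{\gamma_i+\rho(1-\gamma_i)}\ge\frac1{1+\rho(N-1)} .$$
As in \cite{WWZ}, we keep only the contribution of this event to the variance:
\begin{equation}\label{one}
\E\big((H_N-\E(H_N))^2;\,H_N=1\big)\ge(\alpha^2/\rho+o(1))N .
\end{equation}
This gives the lower bound. If the standardized heights converge to a law of variance $1$, then their squares are uniformly integrable. Since $\P(H_N=1)\to0$, the left side of (\ref{one}) is then $o(\Var(H_N))$. Hence $\Var(H_N)/N\to\infty$.

(b) The law $F$ is a weak limit of finitely supported laws with mean $0$ and variance $1$. By a diagonal argument, we may assume that $F$ has support $y_0<\cdots<y_k$. Put $\bar F_i=F((y_i,\infty))$, $\bar F_{-1}=1$, and
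$$j_i=\Big\lfloor\frac{(y_i-y_0)\sigma_N}{\alpha m}\Big\rfloor,\qquad R=j_k,\qquad n_0=N-Rm=N-o(N).$$
Take block speeds with $h_{j_i+1}=1/\bar F_i-1/\bar F_{i-1}$ for $0\le i<k$, and with all other $h_r$ equal to $N^{-3}$. By Lemma~\ref{blocks}, $\P(J<n_0)=O(1/N)$ and
$$\P(n_{j_i}-m<J\le n_{j_i})\to F(\{y_i\}),\qquad 0\le i\le k .$$
Thus $Z_N=y_0+\alpha(J-n_0)/\sigma_N$ converges weakly to $F$. On $\{J\ge n_0\}$ it lies in $[y_0,y_k]$, while $\E(Z_N^2;\,J<n_0)=O(N/\sigma_N^2)\to0$. Hence $\E Z_N\to0$ and $\E Z_N^2\to1$.

It remains to compare $H_N$ with $\alpha J$. Let $U$ be the number of unused sources in block $0$. By symmetry and Lemma~\ref{blocks},
$$\E U=n_0\,\P(\text{source $n_0$ is unused})\le n_0\,\P(J<n_0)+o(1)=O(1),$$
so $\E U^2=O(N)$. Outside an event of negligible probability, $0\le J-K_N\le m+U$. Hence $\E(J-K_N)^2=O(N)$. By (\ref{up}) and (\ref{low5}), $\E(H_N-\alpha K_N)^2=O(\log^2N)$. Therefore
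$$\E(H_N-\alpha J)^2=O(N)=o(\sigma_N^2).$$
That is, $y_0+(H_N-\alpha n_0)/\sigma_N-Z_N\to0$ in $L^2$, and all three assertions follow.
\QED

\end{document}
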